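\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\en}[1]{\|#1\|_{\mathcal{E}}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}

\title{A KPZ relation determines the effective sample size and grid resolution for presence-only data with intrinsic autoregressive clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Presence-only data are often analyzed by fitting a Poisson point process on a grid of pseudo-absences, refined until the fit stops changing. Clustering of the records can be modeled by adding an intrinsic autoregression to the log intensity, but this field has no pointwise limit under refinement. We study the first-order model on a periodic grid, with scale parameter in the subcritical range $0<\gamma<2$. For fixed data, we show that the integrated likelihoods of pseudo-absence logistic regression and of the point process have a common limit. We then find the minimax rate for the slopes. Suppose that all linear combinations of the bounded covariates have variograms of order $|h|^{2H}$, $0<H<1$, and satisfy a local version of the upper bound. With about $n$ records in a fixed region, the rate is $n^{-q/2}$, where $q\in(0,1)$ solves the Knizhnik--Polyakov--Zamolodchikov (KPZ) equation $(2+\gamma^2/2)q-\gamma^2q^2/2=2-2H$. The bounds match up to constants, and the rate is attained by an explicit estimator that does not use $\gamma$ and tolerates unknown Lipschitz observer bias. Taking the model on each grid as correct, the rate is attainable if and only if the number of cells is at least $n^{2/\theta}\exp\{-O(\sqrt{\log n})\}$, where $\theta=2+\gamma^2/2-\gamma^2q$.
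\end{abstract}

\section{Background}\label{s:back}

A presence-only data set lists the places at which a species has been reported, with no record of unsuccessful searches. Ecologists relate these places to maps of environmental variables, often by adding artificial ``pseudo-absences'' and running a logistic regression. Warton and Shepherd (2010) showed that, as the pseudo-absences fill the region, the resulting slopes and standard errors approach those of a Poisson point process. This gave a rule for choosing pseudo-absences: put them on a grid, and refine it until the likelihood settles. Related equivalences were obtained by Baddeley et al.\ (2010) and Fithian and Hastie (2013).

These results concern independent records. In their own example, Warton and Shepherd found signs of clustering at short distances, and they cautioned that the link with logistic regression might not survive dependence. A common way to model clustering is to add a Gaussian field to the log intensity [M{\o}ller, Syversveen and Waagepetersen (1998); Chakraborty et al.\ (2011)]. On a grid, a standard choice of field is the intrinsic autoregression of Besag, York and Molli\'e (1991).

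Three questions then arise. The first is \emph{equivalence}: do the logistic and point process likelihoods still converge, and to the same limit? The second is \emph{precision}: how much do $n$ clustered records from one region reveal about the effect of an environmental variable? The third is \emph{resolution}: how fine must the grid be before that precision is reached?

Existing theory addresses other settings. Convergence results for discretized log-Gaussian Cox processes concern fields that have pointwise values [Waagepetersen (2004); Simpson et al.\ (2016)], whereas the intrinsic autoregression converges to a generalized field, the de Wijs process [Besag and Mondal (2005)]. Root-$n$ theory for slopes under clustering lets the region grow [Guan, Jalilian and Waagepetersen (2015)]. On a fixed region, estimability of a slope is known to depend on the roughness of the covariate when the response is linear in the field [Bolin and Wallin (2024); Datta and Stein (2025); Huang (2026)]. With presence-only data the field also decides where the observations fall, and we shall see that this changes the rate of convergence.

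This paper answers the three questions for the first-order intrinsic autoregression on a periodic grid, in the subcritical range of its variance (Section~\ref{s:model}). Equivalence persists (Theorem~\ref{t:equiv}). The main contribution is the exact order of the information about the slopes, and of the minimax error, for covariates with a common roughness exponent (Theorems~\ref{t:lower} and~\ref{t:upper}). The effective sample size is $n^q$, where $q$ solves an equation from two-dimensional quantum gravity. The same theorems identify the grid size at which the model reaches this level of information. Section~\ref{s:example} works through the case of a habitat boundary, and Section~\ref{s:discuss} discusses consequences and limitations.

\section{Intrinsic autoregressive models for presence-only data}\label{s:model}

Let the region $\A$ be the unit square with opposite edges identified, and measure distances in the maximum norm. Divide $\A$ into $m=N^2$ cells, where $N=2^J\ge4$. A \emph{box of level $j$}, $0\le j\le J$, is one of the $4^j$ dyadic squares of side $2^{-j}$, so the cells are the boxes of level $J$. For a function $f$ on cells, write $f(A)=\sum_{u\in A}f_u$, let $\av{f}_B$ be its average over $B$, and put $\|f\|_2^2=\av{|f|^2}_{\A}$.

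The random effect $\phi$ is the Gaussian vector with density proportional to $\exp(-\en{\phi}^2/2)$, where
\begin{equation}\label{e:energy}
\en{f}^2=\frac1{2\pi}\sum_{u\sim v}(f_u-f_v)^2+\av{f}_{\A}^2
\end{equation}
and the sum is over unordered pairs of cells with a common edge. The first term defines the intrinsic autoregression. The second gives a standard normal distribution to the overall level, which is confounded with the intercept. The field is stationary, and we write $G(u-v)$ for its covariance.

Let $x_u\in\mathbb{R}^k$ hold the explanatory variables in cell $u$, scaled to have Euclidean norm $|x_u|\le1$. Given $\phi$, the numbers of records $Y_u$ are independent Poisson variables with means
\begin{equation}\label{e:model}
\Lambda_u=\frac nm\exp\Bigl\{\beta^Tx_u+\gamma\phi_u-\frac{\gamma^2}2G(0)\Bigr\}.
\end{equation}
The intercept is $\beta_0=\log n$, and the slopes lie in a fixed ball $|\beta|\le b_0$. The expected number of records is thus of order $n$. The pair correlation at distances $r\ge1/N$ is of order $r^{-\gamma^2}$, so $\gamma$ measures the strength of clustering. We assume throughout that
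\[
0<\gamma<2 .
\]
In terms of the usual precision $\tau=1/(2\pi\gamma^2)$ of the autoregression, this reads $\tau>1/(8\pi)$. It is the range in which the exponential in (\ref{e:model}) has a nonzero continuum limit, known as Gaussian multiplicative chaos [Kahane (1985)].

For the results on precision we describe the maps by a roughness exponent $0<H<1$. The constants $C_0$, $c_0>0$ and $j_0\ge2$ below do not depend on the grid.
\begin{enumerate}
\item[(R1)] For every box $P$, of level $i$ say, and every grid vector $h$,
\[
\av{|x_{\cdot+h}-x|^2}_P\le C_0(2^i|h|)^{2H}.
\]
\item[(R2)] For every unit vector $a\in\mathbb{R}^k$ and every $j_0\le j\le J$,
\[
\sum_{h\in\{(2^{-j},0),\,(0,2^{-j})\}}\|a^T(x_{\cdot+h}-x)\|_2^2\ge c_02^{-2jH}.
\]
\end{enumerate}
Condition (R2) and the case $P=\A$ of (R1) say that the empirical variogram has order $|h|^{2H}$. The other cases of (R1) prevent the roughness from concentrating near a point. The indicator of a polygonal habitat satisfies both conditions with $H=1/2$. Every $H$ occurs, as is shown by a multiple of the map $(y_1,y_2)\mapsto\sum_{l\ge0}2^{-lH}\cos(2^{l+1}\pi y_1)$.

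\section{Asymptotic equivalence, effective sample size and resolution}\label{s:results}

We first hold the data fixed and refine the grid. Let $y_1,\ldots,y_{n_0}$ be distinct presence points, lying in cells $u_1,\ldots,u_{n_0}$, and place one pseudo-absence in every cell. Integrating over the random effect and the intercept, the point process and logistic likelihoods are
\begin{align*}
\mathcal{L}_{\rm ppm}(\beta)&=\int\E\Bigl[\prod_{i=1}^{n_0}\Lambda_{u_i}\prod_ue^{-\Lambda_u}\Bigr]\,d\beta_0,\\
\mathcal{L}_{\rm bin}(\beta)&=\int\E\Bigl[\prod_{i=1}^{n_0}\frac{\Lambda_{u_i}}{1+\Lambda_{u_i}}\prod_u\frac1{1+\Lambda_u}\Bigr]\,d\beta_0 .
\end{align*}
Let $G_\infty$ be the limit of $G$, and $\mu_\infty$ the chaos measure with parameter $\gamma$ of the field with covariance $G_\infty$.

\begin{thm}\label{t:equiv}
Let $0<\gamma<2$ and $n_0\ge1$. Suppose that the $x_u$ are sampled from a bounded map $x$ that is continuous almost everywhere and at each $y_i$. As $m\to\infty$, both $m^{n_0}\mathcal{L}_{\rm ppm}(\beta)$ and $m^{n_0}\mathcal{L}_{\rm bin}(\beta)$ converge to the finite positive limit
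\[
\Gamma(n_0)\,e^{\sum_i\beta^Tx(y_i)+\gamma^2\sum_{i<l}G_\infty(y_i-y_l)}\;
\E\Bigl[\Bigl(\int_{\A}e^{\beta^Tx(y)+\gamma^2\sum_iG_\infty(y-y_i)}\mu_\infty(dy)\Bigr)^{-n_0}\Bigr].
\]
The convergence is locally uniform in $\beta$, together with all derivatives.
\end{thm}

All proofs are in Appendix~\ref{s:proofs}. Theorem~\ref{t:equiv} shows that the two methods share a limiting score and observed information, although $\Var\phi_u\to\infty$. The limit has the form of a Liouville correlation function [David et al.\ (2016); David, Rhodes and Vargas (2016)], and the proof uses the same change of measure as those papers.

We next let the number of records grow. Define
\[
\xi(s)=\Bigl(2+\frac{\gamma^2}2\Bigr)s-\frac{\gamma^2}2s^2,\qquad\delta=2-2H.
\]
The function $\xi$ is strictly concave, and it increases from $0$ to $2$ on $[0,1]$. Define $q\in(0,1)$ and $\theta$ by
\begin{equation}\label{e:kpz}
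\xi(q)=\delta,\qquad\theta=\xi'(q)=\sqrt{(2-\gamma^2/2)^2+4\gamma^2H}.
\end{equation}
For $n\ge3$, we measure how far the grid falls short of $n^{2/\theta}$ cells by
\[
\kappa=\frac{\max\{0,\log(n^{2/\theta}/m)\}}{\sqrt{\log n}} .
\]
Let $I(\beta)$ be the Fisher information matrix for $\beta$ in the marginal distribution of the counts, with $n$ and $\gamma$ known.

\begin{thm}\label{t:lower}
Let $0<\gamma<2$, and suppose that {\rm(R1)} holds for $P=\A$. There are constants $c,C>0$, independent of $n$ and $m$, such that for all unit vectors $d$ and all $|\beta|\le b_0$,
\[
d^TI(\beta)d\le Cn^qe^{-2c\kappa^2}.
\]
Moreover, every estimator $\tilde\beta$ satisfies
\[
\sup_{|\beta|\le b_0}\Prob_\beta\bigl\{|\tilde\beta-\beta|\ge C^{-1}\min(1,n^{-q/2}e^{c\kappa^2})\bigr\}\ge\frac14 .
\]
\end{thm}

To attain this bound we compare counts in nearby boxes with different environments. The informative boxes hold only a few records each, so a Gaussian approximation within them would leave a bias that does not vanish. We use instead a comparison that is exactly unbiased.

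Fix a small $\varepsilon>0$ and a large power of two $K$, and let $j_1=j_0+\log_2K$. A \emph{pair} of level $j\in[j_1,J]$ is $e=(B,h)$, where $B$ is a box of level $j$ and $h$ is one of the four axis-parallel vectors of length $K2^{-j}$. Define
\begin{gather*}
w_e=\av{x}_{B+h}-\av{x}_B,\qquad c_e=|w_e|,\qquad\bar x_e=\tfrac12(\av{x}_{B+h}+\av{x}_B),\\
A_e=\{u\in B:|x_u-\av{x}_B|\le\varepsilon c_e,\ |x_{u+h}-\av{x}_{B+h}|\le\varepsilon c_e\}.
\end{gather*}
Call $e$ \emph{usable} if $c_e>0$ and $A_e$ contains at least half the cells of $B$. Fix a finite $\varepsilon$-net of the unit sphere in $\mathbb{R}^k$. For $a$ in the net, let $\mathcal{P}_a$ be the set of usable pairs, of all levels, with $a^Tw_e\ge5\varepsilon c_e$. For a trial slope $b$, put $\rho_{e,u}(b)=\frac12\exp\{-2b_0-b^T(x_u-\bar x_e)\}$ and
\[
F_e^-(b)=\prod_{u\in A_e}\{1-\rho_{e,u}(b)\}^{Y_u},\qquad
F_e^+(b)=\prod_{u\in A_e+h}\{1-\rho_{e,u}(b)\}^{Y_u}.
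\]
These are the probabilities that the two sets are left empty when records are retained with probabilities $\rho_{e,u}(b)$. At $b=\beta$ the thinning removes the effect of the environment, so $F_e^-$ and $F_e^+$ have the same mean. Finally, define
\begin{equation}\label{e:est}
U_a(b)=\sum_{e\in\mathcal{P}_a}c_e\{F_e^+(b)-F_e^-(b)\},\qquad
T_a=\sum_{e\in\mathcal{P}_a}c_e^2\,1\{Y(A_e)=1\}.
\end{equation}
Let $\hat\beta$ minimize $\max_a|U_a(b)|$ over $|b|\le b_0$, and let $T=\min_aT_a$. Neither $n$ nor $\gamma$ enters the construction.

\begin{thm}\label{t:upper}
Let $0<\gamma<2$, and assume {\rm(R1)} and {\rm(R2)}. There are choices of $\varepsilon$ and $K$, depending only on $H,c_0,C_0$, with the following property. For all $\kappa_0,z_0,\alpha>0$ there is a constant $C$ such that, for all $n\ge C$, all grids with $\kappa\le\kappa_0$ and all $|\beta|\le b_0$,
\begin{equation}\label{e:rate}
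\Prob_\beta\bigl\{|\hat\beta-\beta|\le Cn^{-q/2}\ \text{and}\ C^{-1}n^q\le T\le Cn^q\bigr\}\ge1-\alpha,
\end{equation}
and the eigenvalues of $I(\beta)$ lie between $C^{-1}n^q$ and $Cn^q$. Statement (\ref{e:rate}) remains true if an unknown function $\zeta$ with $\en{\zeta}\le z_0$ is added to $\log\Lambda$.
\end{thm}

The two theorems together give the following.

\begin{cor}\label{c:grid}
Let $0<\gamma<2$, and let $n\to\infty$ along any sequence of models (\ref{e:model}) satisfying {\rm(R1)} and {\rm(R2)} with fixed constants. No estimator has error $o_P(n^{-q/2})$ uniformly in $\beta$. Error $O_P(n^{-q/2})$ can be attained uniformly in $\beta$ if and only if
\[
m\ge n^{2/\theta}\exp\{-O(\sqrt{\log n})\}.
\]
\end{cor}

Two features of Theorem~\ref{t:upper} are of practical interest. First, $T$ is an observable measure of effective sample size, in the sense that $\sqrt T(\hat\beta-\beta)$ is bounded in probability. Second, a Lipschitz function has bounded norm (\ref{e:energy}) on all grids. Observer bias whose logarithm is a Lipschitz function of distance to roads or towns can therefore be left out of the model without changing the rate.

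With $\Delta=1-q$, equation (\ref{e:kpz}) becomes
\[
H=\frac{\gamma^2}4\Delta^2+\Bigl(1-\frac{\gamma^2}4\Bigr)\Delta .
\]
This is the relation of Knizhnik, Polyakov and Zamolodchikov (1988). Duplantier and Sheffield (2011) and Rhodes and Vargas (2011) proved it as a relation between the dimensions of a set in Euclidean geometry and in the geometry of $\mu_\infty$. Their results suggest why it should appear here: about $n^q$ boxes of mass $1/n$ are needed to cover a habitat boundary of dimension $\delta$, and each might supply one unit of information. Our theorems show that this count gives the true order of the information, although the boxes are unobserved, dependent and spread over many scales.

The closest statistical results concern linear models. Datta and Stein (2025) give conditions under which a slope is consistently estimable on a fixed domain, and they estimate it by local differencing. Huang (2026) finds that the intrinsic autoregression estimator is consistent only for covariates of infinite Dirichlet energy. Our estimator combines local differencing with the idea of thinning a point pattern to remove a fitted trend, which Schoenberg (2003) used for residual analysis.

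\section{Estimating the effect of a habitat type}\label{s:example}

Consider a single variable that indicates a polygonal habitat, such as a soil class, so that $H=1/2$. Equation (\ref{e:kpz}) gives
\[
\theta=\sqrt{4+\gamma^4/4},\qquad q=\frac{2+\gamma^2/2-\sqrt{4+\gamma^4/4}}{\gamma^2}.
\]
Table~\ref{tab:exp} lists some values, together with those for a rougher and a smoother map.

\begin{table}[ht]
\centering
\caption{Exponents of the effective sample size $n^q$ and of the threshold grid size $n^{2/\theta}$}\label{tab:exp}
\medskip
\begin{tabular}{lcccccc}
\hline
&\multicolumn{2}{c}{$H=1/4$}&\multicolumn{2}{c}{$H=1/2$}&\multicolumn{2}{c}{$H=3/4$}\\
&$q$&$2/\theta$&$q$&$2/\theta$&$q$&$2/\theta$\\
\hline
$\gamma\downarrow0$&0.750&1.000&0.500&1.000&0.250&1.000\\
$\gamma=1$&0.697&1.109&0.438&0.970&0.209&0.873\\
$\gamma=1.5$&0.617&1.152&0.369&0.872&0.170&0.730\\
$\gamma\uparrow2$&0.500&1.000&0.293&0.707&0.134&0.577\\
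\hline
\end{tabular}
\end{table}

For independent records, four times as many records halve the rate $n^{-1/2}$. Under weak clustering the corresponding factor for the habitat effect is about 16, because the field can imitate the effect everywhere except near the boundary. At $\gamma=1$ the factor $4^{1/q}$ is about 24. The further loss occurs because records accumulate in clusters, leaving most of the boundary sparsely sampled. In general $q<1-H$, since $\xi(s)>2s$ on $(0,1)$.

The table also shows that the threshold grid size is usually not proportional to the number of presences. For the habitat effect it grows more slowly than $n$. It grows faster than $n$ exactly when $H<1/2-\gamma^2/16$.

\section{Discussion}\label{s:discuss}

We return to the three questions of Section~\ref{s:back}. On \emph{equivalence}, grid refinement remains meaningful for a subcritical intrinsic autoregression, and logistic regression reaches the same integrated likelihood as the point process. On \emph{precision}, a model that assumes independence reports standard errors of order $n^{-1/2}$, which no estimator can deliver under (\ref{e:model}) and (R1). The discrepancy is a power of $n$, so a constant overdispersion factor cannot repair it. On \emph{resolution}, the information reaches its full order at about $n^{2/\theta}$ cells, and further refinement gains at most a constant factor.

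These conclusions have limits. We have treated periodic boundaries, $\gamma<2$ and covariates with a common roughness exponent. We have found rates, but no limiting distribution or efficiency constant. The rate is proved for the estimator (\ref{e:est}), and not for the maximizers of the likelihoods in Theorem~\ref{t:equiv}, which is a statement about fixed data. Finally, Corollary~\ref{c:grid} takes the model on each grid as correct. It does not describe the bias from fitting a coarse model to data generated on a finer one.

\appendix
\section{Proof of theorems}\label{s:proofs}

We write $\lesssim$ and $\asymp$ for inequalities up to constants that do not depend on $n$, $N$, $\beta$ or the boxes involved. The constants $c,C$ may change from line to line. Fix $\eta>0$ so small that, with $p=1+\eta$,
\begin{equation}\label{e:eta}
\eta<\min(q,1-q),\qquad\xi(p)>2,\qquad\xi\{(q-\eta)/2\}>\delta/2 .
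\end{equation}
This is possible because $\xi'(1)>0$ and $\xi(q/2)>\delta/2$. Since $q<qp<1$, we also have $\xi(qp)>\delta$.

\subsection{Gaussian preliminaries}

We use the standard estimates
\begin{gather}
G(u)=-\log\max(|u|,1/N)+O(1),\label{e:G1}\\
|G(u+h)-G(u)|\lesssim\frac{|h|}{|u|},\qquad
|G(u+h+h')-G(u+h)-G(u+h')+G(u)|\lesssim\frac{|h||h'|}{|u|^2},\label{e:G2}
\end{gather}
where $|h|,|h'|\le|u|/4$. To verify them, let $\mathfrak{a}$ be the potential kernel of simple random walk on $\mathbb{Z}^2$, and add to $G$ the function $\frac\pi2\mathfrak{a}(Nu)-\log N$ multiplied by a smooth cutoff equal to one near zero. By the expansion of $\mathfrak{a}$ [Lawler and Limic (2010), Theorem 4.4.4], the sum has mean $O(1)$ and graph Laplacian $O(1/m)$. Its Fourier series and the Cauchy--Schwarz inequality show that it is bounded, which gives (\ref{e:G1}). Away from zero, $G(u)-\frac\pi2(u_1^2+u_2^2)$ is discrete harmonic, with bounded oscillation within distance $|u|/2$ of $u$. The difference estimates for harmonic functions [Lawler and Limic (2010), Theorem 6.3.8] give (\ref{e:G2}).

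For a box $B$ of level $j$, put $t_j=j\log2$ and
\[
\psi_B=\av{\phi}_B,\qquad L_B=\log n+\gamma\psi_B-(2+\gamma^2/2)t_j,\qquad\omega_B=\exp\{1+|\psi_B|/(j+1)\}.
\]
Averaging (\ref{e:G1}) gives, for any two boxes,
\begin{equation}\label{e:G3}
\Cov(\psi_B,\psi_{B'})=-\log\operatorname{diam}(B\cup B')+O(1).
\end{equation}
Also $\Var\psi_B\ge1$. Hence $\Var\psi_B\asymp j+1$ and $\E e^{sL_B}\asymp n^s2^{-jξ(s)}$ for fixed $s$. By \emph{tilting} we mean the identity
\[
\E[e^Wf(X)]=\E[e^W]\,\E f\{X+\Cov(X,W)\}
\]
for jointly Gaussian $(X,W)$. Define
\[
\pi_j=\E\exp(qL_B-\eta|L_B|).
\]
Tilting by $\pm C\psi_B/(j+1)$ has a bounded normalizing constant and shifts $L_B$ by $O(1)$. Together with (\ref{e:eta}), this gives
\begin{equation}\label{e:omega}
\E[\omega_B^C\min(1,e^{L_B})]\le\E[\omega_B^Ce^{qL_B-\eta|L_B|}]\lesssim\pi_j .
\end{equation}

\begin{lem}\label{l:sum}
We have $\sum_{j=0}^J2^{j\delta}\pi_j\lesssim n^qe^{-c\kappa^2}$.
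\end{lem}

\begin{proof}
After tilting by $qL_B$, the variable $L_B$ has mean $D_j+O(1)$, where $D_j=\log n-\theta t_j$. Therefore
\[
2^{j\delta}\pi_j\lesssim n^q\int(j+1)^{-1/2}\exp\Bigl\{-\eta|w|-\frac{c(w-D_j)^2}{j+1}\Bigr\}\,dw .
\]
The sum $\sum_j(j+1)^{-1/2}\exp\{-c(j-y)^2/(j+1)\}$ is bounded uniformly in real $y$, as one sees by treating separately the terms with $j+1\in[y/2,2y]$. This proves the case $\kappa=0$.

If $\kappa>0$, then $j+1\lesssim\log n$ and $D_j\ge D_J=\frac12\theta\kappa\sqrt{\log n}$, while $D_J\le\log n$. One of $|w|$ and $|w-D_j|$ is at least $D_J/2$, so the exponent is at most $-c\kappa^2$. Use this bound on half of the exponent, and sum the other half as before.
\end{proof}

We shall often separate the mean of the field on a box $P$, of level $i$, from its local fluctuations. For cells within distance $C2^{-i}$ of $P$, regress $\phi_u=\alpha_u\psi_P+R_u$, with $R$ independent of $\psi_P$. By (\ref{e:G3}),
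\[
\alpha_u=1+O\{1/(i+1)\},\qquad\Cov(R_u,R_v)=G(u-v)-t_i+O(1).
\]
Consequently
\begin{equation}\label{e:reg}
\Lambda_u=\omega_P^{O(1)}e^{L_P}Z_u,\qquad\text{where }Z_u=\frac{4^i}m\exp\Bigl(\gamma R_u-\frac{\gamma^2}2\Var R_u\Bigr).
\end{equation}

The next three lemmas give, in the uniform form that we need, moment bounds of a kind familiar for multiplicative chaos [Berestycki and Powell (2024)]. The concentration argument for lower tails goes back to Talagrand; see Carmona and Hu (2002).

\begin{lem}\label{l:frac}
Let $X$ be a centered Gaussian vector indexed by disjoint finite sets $B$ and $B'$. Suppose that $\Cov(X_u,\av{X}_B)=t+O(1)$ for $u\in B$, that $\Cov(X_v,\av{X}_{B'})=t'+O(1)$ for $v\in B'$, and that $\Cov(X_u,X_v)=O(1)$ for $u\in B$, $v\in B'$. Let $M$ and $M'$ be the averages of $\exp(\gamma X_u-\gamma^2\Var X_u/2)$ over $B$ and $B'$. For fixed $0<s<1$,
\[
\E(MM')^s\lesssim\exp\{-\gamma^2s(1-s)(t+t')/2\}.
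\]
The same bound holds for one set, with $M'=1$ and $t'=0$.
\end{lem}

\begin{proof}
Let $W=\gamma(1-s)(\av{X}_B+\av{X}_{B'})$. H\"older's inequality gives
\[
\E(MM')^s\le(\E MM'e^{-W})^s(\E e^{sW/(1-s)})^{1-s}.
\]
The two expectations on the right are of order $\exp\{-\gamma^2(1-s^2)(t+t')/2\}$ and $\exp\{\gamma^2s^2(t+t')/2\}$, respectively.
\end{proof}

\begin{lem}\label{l:stable}
Let $P$ be a box of level $i$. Attach weights $\nu_B(\phi)\ge0$ to the boxes $B\subseteq P$, and put $\nu[Q]=\sum_{B\subseteq Q}\nu_B$. Suppose that $\E\nu[P]\ge c$ and that, for every $r\ge0$,
\begin{equation}\label{e:pmom}
\sum_{Q\subseteq P\text{ of level }i+r}\E\,\nu[Q]^p\le C2^{-cr}.
\end{equation}
Then there is a set $\Omega$ of fields on which
\[
\nu[P]\ge c'\qquad\text{and}\qquad\sum_B\nu_B|\av{f}_B-\av{f}_P|\le C'\nu[P]\,\en{f}\quad\text{for all }f,
\]
and such that $\Prob(\inf_{\phi'\in\Omega}\en{\phi-\phi'}\ge t)\le C'e^{-t^2/4}$ for all $t>0$. The constants $c',C'$ depend only on $c,C,p$.
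\end{lem}

\begin{proof}
The case $r=0$ and H\"older's inequality show that $\Prob(\nu[P]\ge c/2)$ is bounded below. Let $\hat Q$ be the parent of a box $Q$. By the Poincar\'e inequality on a square grid, $|\av{f}_Q-\av{f}_{\hat Q}|^2$ is at most a constant times the sum of $(f_u-f_v)^2$ over neighbors in $\hat Q$. Telescoping from $B$ to $P$, and applying the Cauchy--Schwarz inequality at each level,
\[
\sum_B\nu_B|\av{f}_B-\av{f}_P|\lesssim\en{f}\sum_r\Bigl(\sum_Q\nu[Q]^2\Bigr)^{1/2}\le\en{f}\sum_r\Bigl(\sum_Q\nu[Q]^p\Bigr)^{1/p}.
\]
The last sum has bounded expectation by (\ref{e:pmom}). Let $\Omega$ be the set where this sum is at most a large constant and $\nu[P]\ge c/2$. Then $\Prob(\Omega)$ is bounded below. By Gaussian concentration [Ledoux (2001)], the probability of lying at distance at least $t$ from $\Omega$ is at most $e^{-t^2/4}/\Prob(\Omega)$.
\end{proof}

\begin{lem}\label{l:neg}
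Let $P$ be a box of level $i$, and let $A\subseteq P$ contain at least half of its cells. For each fixed $s>0$ we have $\E Z(A)^{-s}\lesssim1$. For fixed $c,C>0$ and every cell $z$ within distance $C2^{-i}$ of $P$,
\begin{equation}\label{e:point}
\E[\Lambda_ze^{-c\Lambda(A)}]\lesssim4^i\pi_i/m .
\end{equation}
\end{lem}

\begin{proof}
For $Q\subseteq P$ of level $i+r$, Lemma~\ref{l:frac} gives $\E Z(Q)^\eta\lesssim2^{-r\xi(\eta)}$. Write $\E Z(Q)^p=\sum_{z\in Q}\E[Z_zZ(Q)^\eta]$ and tilt by $\gamma R_z$. The cells at distance about $2^{-i-l}$ from $z$ lie in a bounded number of boxes of level $i+l$, and their weights are multiplied by $O(2^{\gamma^2l})$. Since $\xi(\eta)-\gamma^2\eta=\xi(p)-2>0$, subadditivity of $y\mapsto y^\eta$ gives
\[
\E Z(Q)^p\lesssim4^{-r}\sum_{l\ge r}2^{-l\{\xi(\eta)-\gamma^2\eta\}}\lesssim2^{-r\xi(p)}.
\]
Lemma~\ref{l:stable} therefore applies to the weights $Z_u1_A(u)$ on cells.

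Adding $f$ to the field multiplies $Z_u$ by $\exp\{\gamma(f_u-\alpha_u\av{f}_P)\}$. As $|\av{f}_P|\le\en{f}(\Var\psi_P)^{1/2}$, we have $|(\alpha_u-1)\av{f}_P|\lesssim\en{f}$. By Jensen's inequality, $Z(A)\ge c'e^{-C\en{f}}$ whenever $\phi-f\in\Omega$. The Gaussian tail in Lemma~\ref{l:stable} now bounds every negative moment.

For (\ref{e:point}), use (\ref{e:reg}), condition on $\psi_P$ and tilt by $\gamma R_z$. Since $\Cov(R_u,R_z)\ge-C$, the tilt reduces $Z(A)$ by at most a constant factor. The conditional expectation is thus at most
\[
\frac{4^i}m\,\omega_P^Ce^{L_P}\,\E\bigl[\exp\{-c\,\omega_P^{-C}e^{L_P}Z(A)\}\bigm|\psi_P\bigr]\lesssim\frac{4^i}m\,\omega_P^{2C}\min(e^{L_P},1),
\]
where we used $e^{-y}\le\min(1,1/y)$. Now apply (\ref{e:omega}).
\end{proof}

\subsection{Proof of Theorem~\ref{t:equiv}}

Put $\mu_u=m^{-1}\exp\{\gamma\phi_u-\gamma^2G(0)/2\}$ and
\[
S_u=\mu_u\exp\Bigl\{\beta^Tx_u+\gamma^2\sum_iG(u-u_i)\Bigr\},\qquad S=\sum_uS_u .
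\]
Integrating over $\beta_0$ and tilting by $\gamma\sum_i\phi_{u_i}$ gives
\begin{equation}\label{e:lik}
m^{n_0}\mathcal{L}_{\rm ppm}(\beta)=\Gamma(n_0)\,e^{\sum_i\beta^Tx_{u_i}+\gamma^2\sum_{i<l}G(u_i-u_l)}\,\E S^{-n_0}.
\end{equation}
Let $\Gamma_u$ be independent gamma variables with unit scale and shape $1+Y_u$, where $Y_u$ is the observed count. Then $(1+\Lambda_u)^{-1-Y_u}$ is the mean of $e^{-\Gamma_u\Lambda_u}$ over $\Gamma_u$. So (\ref{e:lik}) holds for $\mathcal{L}_{\rm bin}$ with $S$ replaced by $\tilde S=\sum_u\Gamma_uS_u$.

We use the approximation theorem of Shamov (2016). It concerns Gaussian fields built from a common standard Gaussian sequence. Suppose that their covariances with each linear functional of the sequence, and their covariance kernels, converge in measure to those of a generalized field. If the total masses of their chaos measures are uniformly integrable, then the integrals of any integrable function against these measures converge in $L^1$ to its integral against the chaos of the limiting field.

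Couple our fields through their Fourier coefficients, and regard them as constant on cells. The variance at each frequency $\ell\in\mathbb{Z}^2$ converges, and it is $O\{(1+|\ell|)^{-2}\}$ uniformly in $N$. This gives both kinds of convergence in $L^2$. Uniform integrability follows from the $p$th moment bound in the proof of Lemma~\ref{l:neg}, with $P=\A$. Hence $\mu$ converges to $\mu_\infty$ in the stated sense. By (\ref{e:G2}), $G\to G_\infty$ uniformly away from zero.

By Lemma~\ref{l:frac}, the contribution to $S$ from cells within $2^{-r}$ of the presences has $\eta$th moment $O(\sum_{l\ge r}2^{-l\{\xi(\eta)-\gamma^2\eta\}})$ when $J\ge r$. This tends to zero as $r\to\infty$. By conditional Jensen, the same holds for $\tilde S$. On the remaining cells, $S_u/\mu_u$ is bounded and converges almost everywhere. Their contribution to $\tilde S-S$ has conditional mean zero and conditional variance $O(\sum_u\mu_u^2)$, and
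\[
\E\Bigl(\sum_u\mu_u^2\Bigr)^{p/2}\le\sum_u\E\mu_u^p\lesssim N^{2-\xi(p)}\to0 .
\]
Thus $S$ and $\tilde S$ converge in probability to the integral in the theorem, which is almost surely finite.

Since $G$ is bounded below, Lemma~\ref{l:neg} with $P=\A$ bounds all negative moments of $S$. It does the same for $\tilde S$ on the event that at least half of the $\Gamma_u$ exceed $1/4$. The complementary event has probability at most $e^{-cm}$. It contributes negligibly by Cauchy--Schwarz, because the arithmetic--geometric mean inequality gives $\tilde S\gtrsim N^{-\gamma^2/2}e^{\gamma\psi_{\A}}\prod_u\Gamma_u^{1/m}$, whose negative moments grow polynomially in $N$. Therefore $\E S^{-n_0}$ and $\E\tilde S^{-n_0}$ converge to the same finite positive limit.

Finally, $x$ is bounded, so each derivative in $\beta$ of either likelihood is bounded by a constant times that likelihood. The Arzel\`a--Ascoli theorem gives locally uniform convergence of all derivatives.\qed

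\subsection{Proof of Theorem~\ref{t:lower}}

Replace $x$ by the scalar map $d^Tx$. The idea is to absorb the covariate into the field wherever records are plentiful. The required shift depends on the field itself, so we represent the score by Gaussian integration by parts, as Gobet (2001) did for diffusions.

\emph{Step 1: a bound on the information.} Let $f(\phi)\in\mathbb{R}^m$ be smooth and bounded, with bounded Jacobian $Df$. Put $f^*=(\phi,f)_{\mathcal{E}}-\tr Df$, where the inner product is that of (\ref{e:energy}). For bounded smooth $F$ with bounded gradient, integration by parts [Nualart (2006)] gives
\[
\E[f^T\nabla F]=\E[Ff^*],\qquad\E(f^*)^2=\E\en{f}^2+\E\tr\{(Df)^2\}.
\]
Take $F$ to be the conditional probability, given $\phi$, of a fixed vector of counts, and write $\mathcal{S}(g)=\sum_ug_u(Y_u-\Lambda_u)$. The derivative of $F$ with respect to $\beta$ in direction $d$ is $F\mathcal{S}(x)$, while $f^T\nabla F=\gamma F\mathcal{S}(f)$. The marginal score is therefore $\E[\mathcal{S}(x-f)+f^*/\gamma\mid Y]$. Since $\mathcal{S}(x-f)$ has mean zero given $\phi$,
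\begin{equation}\label{e:info}
d^TI(\beta)d\le\E\sum_u\Lambda_u(x_u-f_u)^2+\gamma^{-2}\E\en{f}^2+\gamma^{-2}\E\tr\{(Df)^2\}.
\end{equation}

\emph{Step 2: choice of $f$.} Let $\mathcal{K}_j$ denote convolution, applied twice, with the uniform distribution on the level $j$ box at the origin. Thus $\mathcal{K}_0$ takes the overall mean and $\mathcal{K}_J$ is the identity. Let $\partial$ be $N$ times a forward difference along either axis. For $r=0,1,2$, the kernel of $\partial^r\mathcal{K}_j$ has total variation $O(2^{rj})$ and range $O(2^{-j})$.

Write $x=\sum_{j=0}^Jg_j$, where $g_0=\mathcal{K}_0x$ and $g_j=(\mathcal{K}_j-\mathcal{K}_{j-1})x$. For $j\ge1$ the kernel of $\partial^r(\mathcal{K}_j-\mathcal{K}_{j-1})$ has total mass zero, so (R1) gives
\begin{equation}\label{e:gj}
\|\partial^rg_j\|_2\lesssim2^{(r-H)j},\qquad r=0,1,2 .
\end{equation}
This also holds for $j=0$. Choose a smooth $\chi:\mathbb{R}\to[0,1]$ that vanishes on $(-\infty,0]$ and equals one on $[1,\infty)$. Set
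\[
\chi_j=\sum_{B\text{ of level }j}\chi(L_B)\,\mathcal{K}_j1_B,\qquad f=\sum_j\chi_jg_j .
\]
Note that $0\le\chi_j\le1$. By (\ref{e:eta}), each of $\chi(L_B)$, $|\chi'(L_B)|$ and $e^{L_B}1\{L_B\le C\}$ has expectation $O(\pi_j)$. We show that each term of (\ref{e:info}) is $O(\sum_j2^{j\delta}\pi_j)$.

\emph{Step 3: the first term.} We have $1-\chi_j(u)\le\sum_B1\{L_B\le1\}$, the sum being over a bounded number of level $j$ boxes near $u$. For these boxes $\Cov(\phi_u,\psi_B)=\Var\psi_B+O(1)$. Comparing the tilts by $\gamma\phi_u$ and $\gamma\psi_B$ gives
\[
\E[\Lambda_u1\{L_B\le1\}]\lesssim\frac nm\,\frac{\E[e^{L_B}1\{L_B\le C\}]}{\E e^{L_B}}\lesssim\frac{4^j\pi_j}m .
\]
Expand the square of $x-f=\sum_j(1-\chi_j)g_j$, and use $1-\chi_l\le1$ at the finer of the two levels. By (\ref{e:gj}),
\begin{equation}\label{e:first}
\E\sum_u\Lambda_u(x_u-f_u)^2\lesssim\sum_{j\le l}4^j\pi_j\|g_j\|_2\|g_l\|_2\lesssim\sum_j2^{j\delta}\pi_j .
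\end{equation}

\emph{Step 4: the second term.} Put $\sigma_j^2=2^{j\delta}\pi_j$. At every cell, $\E|\partial^r\chi_j|^2\lesssim4^{rj}\pi_j$. The product rule and (\ref{e:gj}) give $\E\|\partial^r(\chi_jg_j)\|_2^2\lesssim4^{(r-1)j}\sigma_j^2$ for $r=0,1,2$. For $j\le l$, sum by parts so that both differences fall on level $j$. This gives
\[
\E|(\chi_jg_j,\chi_lg_l)_{\mathcal{E}}|\lesssim2^{j-l}\sigma_j\sigma_l,
\]
and hence $\E\en{f}^2\lesssim\sum_j\sigma_j^2$.

\emph{Step 5: the third term.} For $B$ of level $j$, let $g_B=g_j\,\mathcal{K}_j1_B$. Then
\[
\tr\{(Df)^2\}=\gamma^2\sum_{B,B'}\chi'(L_B)\chi'(L_{B'})\av{g_B}_{B'}\av{g_{B'}}_B .
\]
Let $B$ and $B'$ have levels $j\le l$. For each $B'$, a bounded number of level $j$ boxes contribute, and
\[
|\av{g_B}_{B'}|\le2^l\|g_j1_{B'}\|_2,\qquad|\av{g_{B'}}_B|\lesssim4^j2^{-l}\|g_{B'}\|_2 .
\]
Since $\sum_{B'}\|g_{B'}\|_2^2\le\|g_l\|_2^2$, these two levels contribute $O(4^j\pi_j\|g_j\|_2\|g_l\|_2)$ in expectation. We sum as in (\ref{e:first}).

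Lemma~\ref{l:sum} now proves the information bound. The total variation distance between the laws at $\beta$ and $\beta+td$ is at most $\frac12|t|\sup(d^TId)^{1/2}$. It is therefore at most $1/2$ for two slopes separated by a small multiple of $\min(1,n^{-q/2}e^{c\kappa^2})$. At one of these two slopes, any estimator errs by at least half their separation with probability at least $1/4$.\qed

\subsection{Proof of Theorem~\ref{t:upper}}

The proof has five steps. We take $\zeta=0$ until the last, and constants may now depend on $\kappa_0$.

\emph{Step 1: there are enough usable pairs.} We choose $\varepsilon$ and $K$ so that, for every $a$, every $j\in[j_1,J]$ and every box $P$ of level $i\le j$,
\begin{equation}\label{e:weights}
\sum_{e\in\mathcal{P}_a\text{ of level }j}c_e^2\gtrsim2^{j\delta},\qquad
\sum_{e=(B,h)\text{ of level }j,\ B\subseteq P}c_e^2\le4C_0K^{2H}2^{(j-i)\delta}.
\end{equation}
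The second bound follows from Jensen's inequality and (R1).

For the first, let $v_B=\av{|x-\av{x}_B|^2}_B$ and $v_e=v_B+v_{B+h}$. Writing $v_B$ as half the mean squared difference between cells of $B$, (R1) gives $\sum_Bv_B\le2C_02^{j\delta}$ at level $j$. By Chebyshev's inequality, an unusable pair has $c_e^2\le2v_e/\varepsilon^2$. The sum of $c_e^2$ over unusable pairs is therefore at most $32C_0\varepsilon^{-2}2^{j\delta}$.

Next, $\av{\{a^T(x_{\cdot+h}-x)\}^2}_B\le(a^Tw_e)^2+2v_e$, and reversing a pair changes the sign of $w_e$. So (R2) gives
\[
\sum_{e\text{ of level }j}\max(a^Tw_e,0)^2\ge(c_0K^{2H}-16C_0)2^{j\delta}.
\]
Pairs with $a^Tw_e<5\varepsilon c_e$ contribute at most $100\varepsilon^2C_0K^{2H}2^{j\delta}$ to this sum. Taking $\varepsilon^2=c_0/(200C_0)$, and then $K$ large, proves (\ref{e:weights}).

\emph{Step 2: monotonicity.} Let $d$ be a unit vector with $|d-a|\le\varepsilon$, and let $e\in\mathcal{P}_a$. Then $d^Tw_e\ge4\varepsilon c_e$. Hence $d^T(x_u-\bar x_e)$ is at least $\varepsilon c_e$ on $A_e+h$, and at most $-\varepsilon c_e$ on $A_e$. As $b$ moves in direction $d$, $F_e^+$ is therefore nondecreasing and $F_e^-$ is nonincreasing. If $Y(A_e)=1$, then $F_e^-$ decreases at a rate of at least $\frac12e^{-4b_0}\varepsilon c_e$. Thus
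\begin{equation}\label{e:mono}
d^T\nabla U_a(b)\ge cT_a\qquad\text{for all }|b|\le b_0 .
\end{equation}
Integrating along the segment from $\beta$ to $\hat\beta$, and using the definition of $\hat\beta$, we obtain
\begin{equation}\label{e:basic}
cT|\hat\beta-\beta|\le2\max_a|U_a(\beta)| .
\end{equation}

\emph{Step 3: $\E U_a(\beta)=0$ and $\E U_a(\beta)^2\lesssim n^q$.} Let $V_e=F_e^+(\beta)-F_e^-(\beta)$. With $\mu$ as in the proof of Theorem~\ref{t:equiv},
\[
\E(V_e\mid\phi)=e^{-\lambda_en\mu(A_e+h)}-e^{-\lambda_en\mu(A_e)},\qquad\lambda_e=\tfrac12e^{-2b_0+\beta^T\bar x_e}\asymp1 .
\]
Stationarity gives $\E V_e=0$. Consider pairs $e=(B,h)$ and $e'=(B',h')$ of levels $j\le l$. Call them \emph{near} if the distance between $B$ and $B'$ is at most $16K2^{-j}$, and \emph{far} otherwise.

For near pairs, use $|V_e|\le F_e^++F_e^-$ and $|V_{e'}|\le Y(B')+Y(B'+h')$. For any cell $z$ we have $\E(Y_zF_e^-\mid\phi)\le\Lambda_ze^{-c\Lambda(A_e)}$, and similarly for $F_e^+$. So (\ref{e:point}) gives $\E|V_eV_{e'}|\lesssim4^{j-l}\pi_j$. At given levels, each $e$ has $O(4^{l-j})$ near partners and each $e'$ has $O(1)$. By Cauchy--Schwarz and (\ref{e:weights}), $\sum c_ec_{e'}\lesssim2^{l-j}2^{(j+l)\delta/2}$. The near pairs therefore contribute at most a constant times
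\[
\sum_{j\le l}2^{j\delta}\pi_j2^{-(l-j)H}\lesssim n^q .
\]

For far pairs, let the distance between $B$ and $B'$ lie in $(2^{-i-1},2^{-i}]$. Then $i<j$. Let $P$ be the level $i$ box containing $B$. For $\sigma,\tau\in\{0,1\}$, let $\Sigma(\sigma,\tau)$ be the covariance matrix of
\[
\bigl(\psi_P,\ (\phi_{u+\sigma h})_{u\in B},\ (\phi_{v+\tau h'})_{v\in B'}\bigr).
\]
Extend $\Sigma$ bilinearly to $[0,1]^2$. Each value is a convex combination of covariance matrices, and so is the covariance of a centered Gaussian vector $(\psi,X)$. Define
\[
W=\frac{\lambda_en}m\sum_{u\in A_e}e^{\gamma X_u-\gamma^2G(0)/2},
\]
define $W'$ likewise from $e'$, and put $\Phi(\sigma,\tau)=\E e^{-W-W'}$. Since $V_e$ and $V_{e'}$ are independent given $\phi$,
\[
\E V_eV_{e'}=\int_0^1\!\!\int_0^1\partial_\sigma\partial_\tau\Phi\,d\sigma\,d\tau .
\]

The covariances of $X$ within $B$ and within $B'$ do not depend on $(\sigma,\tau)$. By (\ref{e:G2}), the cross covariances have derivatives $O(2^{i-j})$ in $\sigma$ and $O(2^{i-l})$ in $\tau$, and mixed derivative $O(2^{2i-j-l})$. The Gaussian interpolation formula states that the derivative of $\E F(X)$ with respect to $\Cov(X_u,X_v)$, $u\ne v$, is $\E\,\partial_u\partial_vF(X)$. We apply it twice, noting that
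\[
\sum_u|\partial_ue^{-W}|+\sum_{u,u'}|\partial_u\partial_{u'}e^{-W}|\lesssim(W+W^2)e^{-W}\lesssim\min(1,W).
\]
The result is
\[
|\partial_\sigma\partial_\tau\Phi|\lesssim2^{2i-j-l}\,\E[\min(1,W)\min(1,W')].
\]

The variable $\psi$ has the law of $\psi_P$. Its covariances with $X$, and the cross covariances of $X$, all equal $t_i+O(1)$. Regress $X$ on $\psi$ as in (\ref{e:reg}), and apply Lemma~\ref{l:frac} to the residuals, with $t=t_j-t_i$ and $t'=t_l-t_i$. With $L_P$ and $\omega_P$ computed from $\psi$, this gives
\[
\E[(WW')^s\mid\psi]\lesssim\omega_P^Ce^{2sL_P}2^{-(j+l-2i)\xi(s)}\qquad\text{for fixed }0<s<1 .
\]
Use $\min(1,W)\le W^s$, with $s=s_0=(q-\eta)/2$ when $L_P\ge0$ and $s=(q+\eta)/2$ otherwise. By (\ref{e:omega}),
\[
|\E V_eV_{e'}|\lesssim\pi_i\,2^{-(j+l-2i)\{1+\xi(s_0)\}}.
\]
For given $i,j,l$, each $e$ has $O(4^{l-i})$ partners and each $e'$ has $O(4^{j-i})$. Hence $\sum c_ec_{e'}\lesssim2^{j+l-2i}2^{(j+l)\delta/2}$. By (\ref{e:eta}) and Lemma~\ref{l:sum}, the far pairs contribute at most a constant times
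\[
\sum_i2^{i\delta}\pi_i\sum_{j,l\ge i}2^{-(j+l-2i)\{\xi(s_0)-\delta/2\}}\lesssim n^q .
\]

\emph{Step 4: $T_a/n^q$ is bounded away from zero in probability.} Let $\mathcal{W}$ be the set of integers $j$ for which $D_j/\sqrt{\log n}$ lies in $[\theta\kappa_0/2,\theta\kappa_0/2+1]$. Since $\kappa\le\kappa_0$, for large $n$ we have $\mathcal{W}\subseteq[j_1,J]$, $|\mathcal{W}|\asymp\sqrt{\log n}$, and $j\asymp\log n$ on $\mathcal{W}$. For a box $B$ of level $j\in\mathcal{W}$ and fixed $r>0$, tilting by $qL_B$ gives
\begin{equation}\label{e:one}
\Prob(|L_B|\le r)\asymp n^q2^{-j\delta}j^{-1/2},
\end{equation}
with constants depending on $r$. For such boxes put
\[
I_B=1\{|L_B|\le1\},\qquad c_B^2=\sum_{h:\,e=(B,h)\in\mathcal{P}_a}c_e^2,\qquad\nu_B=n^{-q}c_B^2I_B,
\]
and give all other boxes weight zero. Then $\E\nu[\A]\asymp1$ by (\ref{e:weights}) and (\ref{e:one}).

We verify (\ref{e:pmom}) for these weights on $\A$. Fix $B$ of level $j\in\mathcal{W}$. For $l\le j$, let $X_l$ be the sum of $c_{B'}^2I_{B'}$ over the level $j$ boxes with $\operatorname{diam}(B\cup B')\in(2^{-l-1},2^{-l}]$. By (\ref{e:weights}), the $c_{B'}^2$ in this sum add up to $O(2^{(j-l)\delta})$. Let $P$ be the level $l$ box containing $B$. For each such $B'$,
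\begin{align*}
\E[I_Be^{q\eta L_P}]&\lesssim j^{-1/2}\,n^{qp}\,2^{-l\xi(qp)-(j-l)\delta},\\
\E[I_BI_{B'}e^{q(\eta-1)L_P}]&\lesssim j^{-1/2}(j-l+1)^{-1/2}\,n^{qp}\,2^{-l\xi(qp)-2(j-l)\delta}.
\end{align*}
To see this, insert the factor $e^{qL_B}$, respectively $e^{qL_B+qL_{B'}}$, which is of order one on the event in question, and tilt by the whole exponent. The normalizing constants are given by (\ref{e:G3}). The remaining probabilities are bounded using Gaussian densities. For the second, note that $\psi_B+\psi_{B'}$ and $\psi_B-\psi_{B'}$ are independent, with variances $2(t_j\pm t_l)+O(1)$.

Now use $X_l^\eta\le\Theta^\eta+X_l\Theta^{\eta-1}$ with $\Theta=e^{qL_P}(j-l+1)^{-1/2}$. Since $(j-l+1)(l+1)\ge j$,
\[
\E[I_BX_l^\eta]\lesssim j^{-p/2}\,n^{qp}\,2^{-j\delta}\,(l+1)^{\eta/2}\,2^{-l\{\xi(qp)-\delta\}}.
\]
Let $\nu_j$ be the part of $\nu$ on level $j$. As $\xi(qp)>\delta$, for $i\le j$ we get
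\[
\sum_{Q\text{ of level }i}\E\,\nu_j[Q]^p\le n^{-qp}\sum_Bc_B^2\sum_{l=i}^j\E[I_BX_l^\eta]\lesssim j^{-p/2}2^{-ci}.
\]
The left side is zero for $i>j$. Because $\sum_{j\in\mathcal{W}}j^{-1/2}\lesssim1$, Minkowski's inequality gives (\ref{e:pmom}).

Fix $\alpha>0$. By Lemma~\ref{l:stable}, there is a $t$ such that, with probability at least $1-\alpha$, we can write $\phi=\phi'+f$ with $\phi'\in\Omega$ and $\en{f}\le t$. Boxes carrying at least half of the weight $\nu(\phi')$ then have $|\av{f}_B|\le(2C'+1)t$. Put $r=1+\gamma(2C'+1)t$. With sums over $e=(B,h)\in\mathcal{P}_a$ of levels in $\mathcal{W}$, it follows that
\begin{equation}\label{e:coarse}
\Prob\Bigl(\sum c_e^2\,1\{|L_B|\le r\}\ge c'n^q/2\Bigr)\ge1-\alpha .
\end{equation}

On the event $|L_B|\le r$, the factor $\omega_B$ is bounded, since $j\asymp\log n$. Apply (\ref{e:reg}) with $P=B$. Both $Z(A_e)$ and its reciprocal have bounded means, by Lemma~\ref{l:neg}. So on this event
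\[
\Prob\{|\log\Lambda(A_e)|>r'\mid\psi_B\}\le C_re^{-r'}.
\]
By (\ref{e:one}) and Markov's inequality, we can choose $r'$ so that, with probability at least $1-\alpha$, the pairs with $|\log\Lambda(A_e)|>r'$ contribute at most $c'n^q/4$ to the sum in (\ref{e:coarse}).

Let $T_a'$ be the part of $T_a$ from levels in $\mathcal{W}$. We have shown that, for some $c_\alpha>0$ and with probability at least $1-2\alpha$,
\[
\E(T_a'\mid\phi)=\sum c_e^2\Lambda(A_e)e^{-\Lambda(A_e)}\ge c_\alpha n^q .
\]
Within a level, different boxes make bounded contributions to $T_a'$ that are independent given $\phi$. Hence $\Var(T_a'\mid\phi)\lesssim|\mathcal{W}|\,\E(T_a'\mid\phi)$. Since $|\mathcal{W}|=o(n^q)$, Chebyshev's inequality gives $T_a\ge c_\alpha n^q/2$ with probability at least $1-3\alpha$, for large $n$.

\emph{Step 5: conclusion.} By (\ref{e:point}), (\ref{e:weights}) and Lemma~\ref{l:sum}, $\E T_a\lesssim\sum_j2^{j\delta}\pi_j\lesssim n^q$. The net is finite and $\alpha$ is arbitrary, so (\ref{e:basic}) and Steps 3 and 4 prove (\ref{e:rate}).

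For the information, let $d$ be a unit vector, and take $a$ within $\varepsilon$ of it. Differentiate the identity $\E_\beta U_a(\beta)=0$ in direction $d$. By (\ref{e:mono}) and Cauchy--Schwarz,
\[
d^TI(\beta)d\ge\frac{(c\,\E T_a)^2}{\E U_a(\beta)^2}\gtrsim n^q .
\]
The matching upper bound is in Theorem~\ref{t:lower}.

Adding $\zeta$ to $\log\Lambda$ is the same as shifting $\phi$ by $\zeta/\gamma$. The likelihood ratio of this shift has second moment $\exp(\en{\zeta}^2/\gamma^2)$. An event of probability $\alpha$ when $\zeta=0$ therefore has probability at most $\alpha^{1/2}\exp\{z_0^2/(2\gamma^2)\}$ in general. As $\alpha$ is arbitrary, the last assertion follows.\qed

\end{document}
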